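# Inertial Linear Attention without Commutativity: Blow-up Dichotomy, Blow-up Rate, and Effective Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein, Maier, Li and Steidl recently solved the accelerated linear-attention PDE for quadratic momentum potentials. They showed that a positive eigenvalue of the value matrix forces moment blow-up if the damping is bounded, the flow starts at rest, and the attention matrix, value matrix and initial second moment commute. We treat arbitrary data. We find the exact condition on a $C^1$ potential for strong well-posedness. For effective damping, which includes every positive constant, we prove that a solution blows up if and only if the value matrix has a positive eigenvalue. Among the schedules $r(1+t)^{-p}$, this dichotomy holds for all matrices exactly when $-1\le p<1$. For Nesterov damping, isotropic attention and an invertible value matrix, the sharp threshold is $r=1$. Finally, under any continuous nonnegative damping, every blow-up has second moment of order $(T_{\max}-t)^{-2}$. This gives a depth law for discrete layers that is uniform in the threshold up to a power of the inverse step size.

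## 1 Introduction

In the limit of many layers and tokens, self-attention becomes a transport equation for the token distribution [3, 5, 6]. Adding momentum couples this equation to a Hamilton–Jacobi equation for a potential [2]. For linear attention, Stein, Maier, Li and Steidl [1] gave the coupled system a rigorous Hamiltonian meaning and used it to predict the depth at which token norms become large.

Their analysis has three steps. For quadratic potentials, the PDE is equivalent to a matrix ODE [1, Thm. 7.18]. If the initial momentum vanishes and all matrices commute, this ODE splits into scalar equations, whose blow-up can be decided [1, Thm. 7.23]. The scalar growth is then transferred to discrete layers [1, Thm. 7.26].

Commutativity ties the input to the weights. Unless both weight matrices are scalar, it fails for almost every initial second moment. Without it, expanding and contracting directions exchange energy, and the scalar equations are lost. This leads to the question studied here:

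*Does a positive eigenvalue of the value matrix force blow-up for every input, and how fast do the tokens then grow?*

**Main results.** Our answer has four parts, which Table 1 compares with [1].

**1. Well-posedness for arbitrary potentials.** Two matrix moments satisfy a closed ODE for every potential. We deduce a necessary and sufficient condition for strong solvability (Theorem 2.1). We also obtain a non-quadratic Hamiltonian formulation, which was left open in [1, Sec. 7.2].

**2. The blow-up dichotomy for all data.** Under effective damping, blow-up occurs exactly when the value matrix has a positive eigenvalue (Theorem 3.2). This is our main theorem.

**3. Sharpness in the damping.** We determine the power-law schedules for which the dichotomy always holds (Corollary 3.5), and we treat Nesterov damping (Theorem 3.6). In particular, [1, Thm. 7.23] becomes false if its commutativity hypothesis is simply deleted (Proposition 3.4).

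**4. Blow-up rate and layer depth.** Every blow-up has the same rate (Theorem 4.1). Discrete layers reach second moment $R$ at a distance of order $R^{-1/2}$ from the critical depth (Theorem 4.2).

| | Reference [1] | This paper |
|---|---|---|
| Well-posedness | quadratic potentials | exact condition on $C^1$ potentials |
| Blow-up criterion | commuting data at rest, bounded damping | also all data, effective damping |
| Blow-up rate | undamped commuting case | every blow-up |
| Threshold depth | commuting data at rest, fixed $R$ | every blow-up, $R\le h^{-\vartheta}$ |

*Table 1. Scope of the results for accelerated linear attention.*

**Organization.** Section 2 develops the solution theory. Section 3 separates global existence from blow-up. Section 4 concerns the rate and the discrete layers, and Section 5 discusses earlier work. All proofs are in Appendices A–D.

# Part I. Solution Theory

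## 2 Accelerated Linear Attention with General Potentials

This section reduces the PDE to a matrix system without any ansatz for the potential. The proofs are in Appendix A.

**General setting.** Fix $d\times d$ matrices $A=A^\top\succ0$ and $V=V^\top$, and a damping $\alpha\in C([0,\infty);[0,\infty))$. We write $\|\cdot\|$ for the Frobenius norm, and
$$\langle X,Y\rangle_A=\operatorname{tr}(X^\top AY),\qquad \|X\|_A^2=\langle X,X\rangle_A,\qquad D(s,t)=\exp\Big(-\int_s^t\alpha\Big).$$
The accelerated linear-attention PDE is
$$\begin{cases}\partial_t\rho_t+\nabla\cdot(\rho_t\Gamma_tx)=0,\\ \partial_t\Phi_t+\alpha_t\Phi_t+\nabla\Phi_t^\top\Gamma_tx=\frac12x^\top Vx,\end{cases}\qquad \Gamma_t=M_t^\top A,\quad M_t=\int x\,\nabla\Phi_t^\top\,d\rho_t. \tag{2.1}$$
We set $S_t=\int xx^\top d\rho_t$.

Strong solutions are understood as in [1]. Both unknowns lie in $C([0,T);C^1_{\rm loc})\cap W^{1,1}_{\rm loc}([0,T);C^0_{\rm loc})$ and take the prescribed initial values. For almost every $t$, the integral $M_t$ converges absolutely and (2.1) holds on compact sets. Finally, $M\in L^1_{\rm loc}([0,T))$.

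**The moment system.** For $S_0\succ0$ and any $M_0\in\mathbb R^{d\times d}$, consider
$$\dot S=\Gamma S+S\Gamma^\top,\qquad \dot M=[\Gamma,M]-\alpha M+SV,\qquad \Gamma=M^\top A. \tag{2.2}$$
This system has a unique maximal solution, on an interval $[0,T_{\max})$. Define
$$\dot G_t=\Gamma_tG_t,\quad G_0=I,\qquad Q_t=\int_0^tD(s,t)\,G_s^\top VG_s\,ds. \tag{2.3}$$
Then
$$S_t=G_tS_0G_t^\top\succ0,\qquad M_t=G_t\big(D(0,t)M_0+S_0Q_t\big)G_t^{-1}, \tag{2.4}$$
because both sides solve the same linear system once $\Gamma$ is regarded as given.

**Theorem 2.1 (Strong correspondence for general potentials).** *Let $\rho_0\in C^1(\mathbb R^d)$ be a probability density with finite second moment, and let $\Phi_0\in C^1(\mathbb R^d)$.*

1. *(Solvability) Equation (2.1) has a local strong solution if and only if $\int|x||\nabla\Phi_0|\,d\rho_0<\infty$.*
2. *(Correspondence) In that case the maximal strong solution is unique. Its moments solve (2.2), its lifespan is $T_{\max}$, and*
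$$\rho_t=(G_t)_\#\rho_0,\qquad \Phi_t(G_ty)=D(0,t)\Phi_0(y)+\tfrac12y^\top Q_ty. \tag{2.5}$$
3. *(Hamiltonian admissibility) Suppose that $\rho_0>0$ and $\Phi_0$ are smooth, and that*
$$|x|^2+|x||\nabla\log\rho_0|+|\Phi_0|+(1+|x|)|\nabla\Phi_0|+|x|\,\|\nabla^2\Phi_0\|\in L^2(\rho_0).$$
*Then the same holds at every $t<T_{\max}$, and $\Phi_t$ and $\nabla\Phi_t^\top\Gamma_tx$ belong to $H^1(\rho_t)$.*

The last conclusion is the condition under which (2.1) is a regular damped Hamiltonian system in the sense of [1, Lemma C.4]. The continuation argument of [1, Prop. 7.22] also carries over.

**Proposition 2.2 (Continuation).** *If $T_{\max}<\infty$, then $\limsup_{t\uparrow T_{\max}}\operatorname{tr}S_t=\infty$. If $V\preceq0$, then $T_{\max}=\infty$.*

From now on, a *solution* is a maximal solution of (2.2), and it *blows up* if $T_{\max}<\infty$. By Theorem 2.1, the results apply to the PDE. Our examples all have $M_0=S_0P_0$ with $P_0$ symmetric, so they are realized by Gaussian densities and quadratic potentials.

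# Part II. Blow-up and Effective Depth

## 3 Global Existence versus Blow-up

We now ask when a positive eigenvalue of $V$ rules out global solutions. Subsection 3.1 gives the criterion, and Subsection 3.2 shows why it needs hypotheses on the damping. The proofs are in Appendix C.

### 3.1 The Dichotomy under Effective Damping

**Measuring the damping.** Set
$$b(s,t)=\int_s^tD(\sigma,t)\,d\sigma,\qquad B(s,t)=\int_s^tb(s,\sigma)\,d\sigma,$$
and write $b(t)=b(0,t)$, $B(t)=B(0,t)$. These are the velocity and displacement of a damped particle pushed from rest by a unit force. Let
$$\Theta=\liminf_{t\to\infty}\alpha_t\sqrt{B(t)}.$$
We call the damping *effective* if $B(\infty)=\infty$ and $\Theta=\infty$. Positive constants are effective. So are the schedules $r/(1+t)+a$ with $r\ge0$ and $a>0$.

**Negative energy.** The energy of (2.2) is $E=\frac12\|M\|_A^2-\frac12\operatorname{tr}(VS)$.

**Proposition 3.1 (Negative energy forces blow-up).** *If $B(\infty)=\infty$ and $E$ is negative at some time, then $T_{\max}<\infty$.*

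This already contains the blow-up criterion of [1, Thm. 7.23]. Indeed, let $M_0=0$, and let $w$ be a common eigenvector of $A,V,S_0$ with $w^\top Vw>0$. Then (2.2) splits over $\mathbb Rw\oplus w^\perp$, and the first block has negative energy. Bounded damping satisfies $B(\infty)=\infty$.

In general there is no such splitting, and the negative eigenvalues of $V$ may dominate the energy. The main theorem covers this situation.

**Theorem 3.2 (Blow-up dichotomy).** *For every $A\succ0$ there is a constant $C_A$ with the following property. If $V$ has a positive eigenvalue and*
$$B(\infty)=\infty,\qquad \Theta>C_A\frac{\|V\|}{\lambda_{\max}(V)},$$
*then every solution blows up. In particular, under effective damping and for all $A$, $V$, $S_0$, $M_0$,*
$$T_{\max}<\infty\quad\Longleftrightarrow\quad\lambda_{\max}(V)>0.$$

**Remark 3.3 (Mechanism).** Along a global solution, an estimate for $\operatorname{tr}(A^{-1}S^{-1})$ shows that no direction of $S_t$ contracts faster than $1/B(t)$. An energy balance on the positive eigenspaces of $V$ shows that the second moment there is $O(1/(\Theta B(t)))$ along a sequence of times. These bounds conflict when $\Theta$ is large.

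### 3.2 Overdamping, Weak Damping, and Nesterov Damping

Outside the effective regime, a positive eigenvalue is compatible with global existence.

**Proposition 3.4 (Global solutions).**

1. *(Overdamping) If $B(\infty)<\infty$, then for all $A,V$ the solutions with $M_0=0$ and small $S_0$ are global.*
2. *(Weak damping) If $\inf_t(1+t)D(0,t)>0$, then for all $A,V$ the solution with $S_0=A^{-1}$ and $M_0=-LA^{-1}$ is global for large $L$.*
3. *(Collapse from rest) Let $\alpha_t=r/(1+t)$ with $0\le r<1$, and suppose that $S_0A$ is not a multiple of $I$. There is a $V$ with a positive eigenvalue for which the solution with $M_0=0$ is global and $S_t\to0$.*
4. *(Self-similar collapse) Let $\alpha_t=r/(1+t)$ with any $r\ge0$, and let $d\ge2$. There are $A$ and $V$ with $\lambda_{\max}(V)>0$ that admit a global solution. For $d=2$ it has the form $S_t=(1+t)^{-2}S_0$.*

Item 3 meets every hypothesis of [1, Thm. 7.23] except commutativity, and it allows $A=I$. Combining the proposition with Theorem 3.2 gives two exact classifications.

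**Corollary 3.5 (Sharp damping ranges).**

1. *If $\liminf_{t\to\infty}\alpha_t>0$, then all solutions blow up if and only if $\lambda_{\max}(V)>0$ and $B(\infty)=\infty$.*
2. *Let $d\ge2$ and $\alpha_t=r(1+t)^{-p}$ with $r>0$, $p\in\mathbb R$. The equivalence in Theorem 3.2 holds for all $A,V,S_0,M_0$ if and only if $-1\le p<1$.*

Nesterov damping is the excluded endpoint $p=1$. There the answer depends on the matrices.

**Theorem 3.6 (Nesterov damping).** *Let $\alpha_t=r/(1+t)$ and $\lambda_{\max}(V)>0$. If $0\le r\le1$, some solution is global. If $r>1$, every solution blows up in each of the following cases:*

1. *$V\succeq0$.*
2. *$V$ is invertible and $\|A/\lambda_{\min}(A)-I\|<\frac{r-1}{2(r+7)}$.*
3. *$r>4C_A^2\|V\|^2/\lambda_{\max}(V)^2$.*

Thus, for scalar $A$ and invertible $V$ with a positive eigenvalue, all solutions blow up exactly when $r>1$. This includes the classical value $r=3$. We do not classify all pairs $(A,V)$ at a given $r>1$.

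## 4 Blow-up Rate and Finite-Token Layers

This section describes every solution that blows up, whether or not the damping is effective. We first give the continuous rate and then pass to discrete layers. The proofs are in Appendix D.

**Theorem 4.1 (Universal blow-up rate).** *If $T_{\max}<\infty$, there are constants $0<c<C$, depending on the solution, such that each of*
$$\operatorname{tr}S_t,\qquad \operatorname{tr}(VS_t),\qquad \|M_t\|^2$$
*lies between $c(T_{\max}-t)^{-2}$ and $C(T_{\max}-t)^{-2}$ for $t$ near $T_{\max}$.*

The matrix $V$ may be indefinite and singular here.

**Attention layers.** Let $X_0\in\mathbb R^{N\times d}$ have full column rank, and let $Y_0\in\mathbb R^{N\times d}$ be arbitrary. The layers of [1] with step size $h$ are
$$\begin{aligned}X_{\ell+1}&=X_\ell+\tfrac hNX_\ell AX_\ell^\top Y_\ell,\\ Y_{\ell+1}&=(1-h\alpha_{\ell h})Y_\ell-\tfrac hNY_\ell Y_\ell^\top X_\ell A+hX_\ell V.\end{aligned} \tag{4.1}$$
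Let $L_R(h)$ be the first $\ell$ with $\|X_\ell\|^2/N\ge R$. We compare (4.1) with the solution starting from $S_0=X_0^\top X_0/N$ and $M_0=X_0^\top Y_0/N$.

**Theorem 4.2 (Uniform activation thresholds).** *Suppose that $\alpha\in C^1$ and $T_{\max}<\infty$. There are $c,C,\vartheta,h_0>0$, depending only on $A,V,\alpha,S_0,M_0$, for which the following hold.*

1. *(Growing thresholds) If $0<h<h_0$ and $\operatorname{tr}S_0\le R\le h^{-\vartheta}$, then*
$$cR^{-1/2}\le T_{\max}-hL_R(h)\le CR^{-1/2}.$$
2. *(Fixed thresholds) For almost every $R>\operatorname{tr}S_0$, we have $hL_R(h)=t_R+O_R(h)$, where $t_R$ is the first time at which $\operatorname{tr}S_t=R$.*
3. *(Critical depth) Fix $T>0$ and use $L$ layers with $h=T/L$. If $T<T_{\max}$, the largest token norm over all layers stays bounded as $L\to\infty$. If $T\ge T_{\max}$, it is at least $(L/T)^{\vartheta/2}$ for large $L$.*

Under effective $C^1$ damping and $\lambda_{\max}(V)>0$, this applies to every full-rank input. The exponent $\vartheta$ comes from a stability estimate and is not claimed to be optimal.

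## 5 Related results

*Inertial linear attention.* The system originates in [2], and the closest work is [1]. From [1] we take the integration along linear characteristics, the energy identity, the continuation argument, and the crossing argument for fixed thresholds. Matrix reductions for bilinear Stein kernels appear in [7, 8] for relative entropy. System (2.2) has the form of a damped Euler–Poincaré equation with an advected quantity [9].

*First-order blow-up.* Castin, Ablin, Carrillo and Peyré [3] and Alcalde, Ji and Zuazua [4] prove blow-up of Gaussian solutions of first-order attention equations under structural assumptions on the weights. Linear attention on the sphere, where norms are fixed, is studied in [15]. For the first-order equation $\dot S=VSAS+SASV$, commutativity is easy to remove: if $Vw=\lambda w$, then $\frac{d}{dt}w^\top Sw=2\lambda|A^{1/2}Sw|^2$. Proposition 3.4 shows that inertia destroys this monotonicity.

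*Damped second-order equations.* Proposition 3.1 is a virial argument in the tradition of Levine [10] and Glassey [11]. The condition $B(\infty)=\infty$ is Smith's condition against overdamping of a linear oscillator [12]. We borrow the word "effective" from damped wave equations [13], with a different definition. The time-weighted energy used for Theorem 3.6 is modeled on the Lyapunov functions of Su, Boyd and Candès [14].

## Appendix A. Proofs for Section 2

**Proof of Theorem 2.1.** Consider a strong solution. Since $\Gamma\in L^1_{\rm loc}$, equation (2.3) defines a locally absolutely continuous, invertible $G_t$. The chain rule gives, almost everywhere,
$$\frac d{dt}\big[\det G_t\,\rho_t(G_ty)\big]=0,\qquad \Big(\frac d{dt}+\alpha_t\Big)\Phi_t(G_ty)=\tfrac12y^\top G_t^\top VG_ty.$$
Integration yields (2.5), and hence
$$G_t^\top\nabla\Phi_t(G_ty)=D(0,t)\nabla\Phi_0(y)+Q_ty. \tag{A.1}$$
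Choose a time at which $M_t$ converges absolutely. Then (A.1) and the finite second moment give $\int|y||\nabla\Phi_0|\,d\rho_0<\infty$.

A change of variables using (A.1) now shows that the moments are given by (2.4). They are therefore locally absolutely continuous and solve (2.2) almost everywhere. The right-hand side of (2.2) is continuous, so they solve it classically. This proves necessity and uniqueness, and bounds the lifespan by $T_{\max}$.

Conversely, assume the integrability condition. Solve (2.2) and define $(\rho,\Phi)$ by (2.3) and (2.5). Both functions are $C^1$ in $(t,x)$. By (A.1) and (2.4), their moments converge absolutely and equal $S_t$ and $M_t$. Differentiating (2.5) gives (2.1) on $[0,T_{\max})$.

The condition in item 3 is preserved by invertible linear changes of variables, by scalar multiplication of the potential, and by adding a quadratic form to the potential. So (2.5) propagates it. The $H^1$ statements follow from $\nabla(\nabla\Phi^\top\Gamma x)=\nabla^2\Phi\,\Gamma x+\Gamma^\top\nabla\Phi$. ∎

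**Proof of Proposition 2.2.** For symmetric $W$,
$$\frac d{dt}\operatorname{tr}(WS)=2\langle M,SW\rangle_A,\qquad \langle M,[\Gamma,M]\rangle_A=\operatorname{tr}(\Gamma[\Gamma,M])=0. \tag{A.2}$$
Thus $\dot E=-\alpha\|M\|_A^2$, and $\|M\|_A^2\le2E(0)+\operatorname{tr}(VS)$. If $S$ is bounded on a finite interval, so is $M$, and the solution continues. If $V\preceq0$, then $M$ is bounded and $S$ grows at most exponentially. ∎

## Appendix B. Auxiliary Estimates

Let $\Pi$ be the orthogonal projection onto the sum of the positive eigenspaces of $V$. Put $V_+=V\Pi$ and $\tau=\operatorname{tr}A^{-1}$. We use the scalar quantities
$$k=\|M\|_A^2,\quad m=\operatorname{tr}M,\quad \mu=\operatorname{tr}(M\Pi),\quad u=\operatorname{tr}(V_+S),\quad E_+=\tfrac12\big(\|M\Pi\|_A^2-u\big).$$
By Cauchy–Schwarz and $V\preceq V_+$,
$$m^2\le\tau k,\qquad \mu^2\le\tau k,\qquad k\le2E+u. \tag{B.1}$$

**Lemma B.1 (Moment inequalities).** *There is $C_0\ge1$, depending only on $A$, such that*
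$$\dot E=-\alpha k,\qquad \dot E_+\le C_0k^{3/2}, \tag{B.2}$$
$$\dot m+\alpha m=k-2E,\qquad \dot\mu+\alpha\mu\ge u-C_0k, \tag{B.3}$$
$$\ddot u+\alpha\dot u\ge\|SV_+\|_A^2-C_0k^2. \tag{B.4}$$

**Proof.** We have $\|\Gamma\|\le C\sqrt k$ and $\|[\Gamma,M]\|\le Ck$, with $C$ depending only on $A$. The identity for $\dot E$ was shown above. Also, (A.2) gives
$$\dot E_+=-\alpha\|M\Pi\|_A^2+\langle M\Pi,[\Gamma,M]\rangle_A,$$
which proves (B.2). Taking the trace of the equation for $M$ against $I$ and $\Pi$ proves (B.3).

Differentiating $\dot u=2\langle M,SV_+\rangle_A$, we obtain
$$\tfrac12(\ddot u+\alpha\dot u)=\langle SV,SV_+\rangle_A+\langle M,SAMV_+\rangle_A+\langle[\Gamma,M],SV_+\rangle_A+\langle M,\Gamma SV_+\rangle_A.$$
The first term equals $\|SV_+\|_A^2$, since $V_+V=V_+^2$. The second is $\operatorname{tr}(M^\top ASAM\,V_+)\ge0$. The last two are bounded in modulus by $Ck\|SV_+\|_A$. Young's inequality gives (B.4). ∎

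**Lemma B.2 (Estimates for arbitrary damping).**

1. *For $s\le t\le t'$, we have $b(s,t)\le t-s$, $B(s,t)\le(t-s)^2/2$, and*
$$\sqrt{B(s,t')}\le\sqrt{B(s,t)}+\sqrt{B(t,t')}.$$
2. *Let $\phi\in C^1[s,t]$ satisfy $\dot\phi+\alpha\phi\ge H-q$, where $H\ge0$ is constant and $q\ge0$ is continuous. Then*
$$H\sqrt{2B(s,t)}\le|\phi(s)|+|\phi(t)|+\Big(2\int_s^t\alpha\phi^2\Big)^{1/2}+\int_s^tq. \tag{B.5}$$

**Proof.** 1. The quantity $B(s,t)$ is the integral of $D(\sigma,\sigma')\le1$ over $s\le\sigma\le\sigma'\le t$. The first two bounds follow from $D\le1$. With $b^*(s,t)=\int_s^tD(s,\sigma)\,d\sigma$, splitting the domain gives
$$B(s,t')=B(s,t)+B(t,t')+b(s,t)\,b^*(t,t').$$
For $s\le\sigma\le\sigma'\le t$, both $D(\sigma,t)D(\sigma',t)$ and $D(s,\sigma)D(s,\sigma')$ are at most $D(\sigma,\sigma')$. Hence $b^2\le2B$ and $(b^*)^2\le2B$ on every interval. The cross term is therefore at most $2\sqrt{B(s,t)B(t,t')}$.

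2\. Variation of constants gives, for $\sigma\in[s,t]$,
$$0\le Hb(s,\sigma)\le|\phi(\sigma)|+|\phi(s)|D(s,\sigma)+\int_s^\sigma D(\sigma',\sigma)q(\sigma')\,d\sigma'.$$
Take the $L^2$ norm for the measure $2\alpha\,d\sigma$ plus a unit mass at $t$. Since $\partial_\sigma b=1-\alpha b$, the function $b(s,\cdot)$ has squared norm $2B(s,t)$. Each function $\mathbf 1_{[\sigma',t]}D(\sigma',\cdot)$ has norm one. Minkowski's inequality gives (B.5). ∎

The next lemma will turn integral bounds on $u$ into pointwise bounds.

**Lemma B.3 (Width of a peak).** *Let $H=\max_{[t',t'']}u>0$, and suppose that $H\ge2\max\{u(t'),u(t''),E(t')\}$. Then $u\ge H/2$ on some $[s,s']\subset[t',t'']$ with $B(s,s')\ge1/(8C_0H)$.*

**Proof.** The maximum is attained at an interior point $s$, where $\dot u(s)=0$. Let $s'$ be the first later time with $u=H/2$. On $[t',t'']$ we have $k\le2H$ by (B.1), so $\ddot u+\alpha\dot u\ge-4C_0H^2$. Two integrations give $H/2\ge H-4C_0H^2B(s,s')$. ∎

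## Appendix C. Proofs for Section 3

### C.1 The Dichotomy under Effective Damping

**Proof of Proposition 3.1.** Suppose that $T_{\max}=\infty$ and $E(t_0)<0$. By (B.3) and $b(t_0,t)\ge(t-t_0)D(t_0,t)$,
$$m(t)\ge D(t_0,t)\big(m(t_0)+2|E(t_0)|(t-t_0)\big).$$
Hence $m\ge0$ after some time $s_0\ge t_0$. From then on, $g=m^2/\tau-2E$ is positive, and (B.1)–(B.3) give
$$\dot m+\alpha m\ge g,\qquad \dot g\ge\tfrac2\tau m(\dot m+\alpha m)\ge\tfrac2\tau mg\ge0.$$
Consequently, for $s_0\le s\le t$,
$$m(t)\ge g(s)b(s,t),\qquad g(t)\ge g(s)+\tfrac2\tau g(s)^2B(s,t).$$

By Lemma B.2, $B(s,\infty)=\infty$ for every $s$. We may thus define $s_{j+1}$ by $B(s_j,s_{j+1})=3\tau/(2g(s_j))$. Then $g(s_j)\ge4^jg(s_0)$, so $\sum_j\sqrt{B(s_j,s_{j+1})}<\infty$. By subadditivity, $B(s_0,s_j)$ is bounded, and hence so is $(s_j)$. This contradicts the continuity of $g$. ∎

**Dyadic intervals.** Until the end of this subsection, assume that
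$$T_{\max}=\infty,\qquad B(\infty)=\infty,\qquad \alpha_t\sqrt{B(t)}\ge\theta\ge\tfrac12\quad\text{for large }t. \tag{C.1}$$
Proposition 3.1 gives $E\ge0$. Define $t_j$ by $B(t_j)=4^j$, and set $\mathcal I_j=[t_j,t_{j+1}]$ and $E_j=E(t_j)$. The index $j$ is always taken large.

Lemma B.2 gives $B(t_j,t_{j+1})\ge4^j$ and $|\mathcal I_j|\ge2^j$. Moreover, $\alpha\ge\theta2^{-j-1}$ on $\mathcal I_j$. By (B.2), there are times $s_j\in\mathcal I_j$ with
$$\int_{t_j}^\infty\alpha k\le E_j,\qquad \int_{\mathcal I_j}k\le\frac{2^{j+1}E_j}\theta,\qquad k(s_j)\le\frac{2E_j}\theta. \tag{C.2}$$

**Lemma C.1 (From energy decay to pointwise decay).** *Assume (C.1), and let $E_j\le\kappa4^{-j}$ for large $j$. Then $u+k\le C4^{-j}$ on $\mathcal I_j$ for large $j$, where $C$ depends only on $A$ and $\kappa$.*

**Proof.** We first bound $\mu$ on $[s_j,s_{j+1}]$. All integrals in this paragraph are over that interval. By (B.1) and (C.2),
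$$|\mu(s_j)|+|\mu(s_{j+1})|+\Big(\int\alpha\mu^2\Big)^{1/2}+\int k\le C2^{-j}.$$
Since $\dot\mu+\alpha\mu\ge-C_0k$, variation of constants gives $\mu\ge-C2^{-j}$. The positive part $\mu_+$ satisfies $\frac d{dt}\mu_+^2\ge-2\alpha\mu^2-2C_0k\mu_+$. Let $\bar\mu$ be its maximum. Integrating from a maximum point to $s_{j+1}$ gives $\bar\mu^2\le C4^{-j}+C2^{-j}\bar\mu$. Thus $|\mu|\le C2^{-j}$.

These bounds hold for all large $j$. So (B.5), with $\phi=\mu$ and $q=C_0k$, yields
$$\Big(\min_{[s,s']}u\Big)\sqrt{B(s,s')}\le C2^{-j}\qquad\text{for all }[s,s']\subset[t_{j-1},t_{j+2}]. \tag{C.3}$$
In particular, $u\le C4^{-j}$ at some $t'\in\mathcal I_{j-1}$ and at some $t''\in\mathcal I_{j+1}$.

Let $H=\max_{[t',t'']}u$. If the hypotheses of Lemma B.3 fail, then $H\le C4^{-j}$. If they hold, apply (C.3) on the interval provided by that lemma to get $\sqrt H\le C2^{-j}$. The bound for $k$ follows from (B.1). ∎

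**Proof of Theorem 3.2.** Suppose that a global solution exists. Fix $\theta$ with $C_A\|V\|/\lambda_{\max}(V)<\theta<\Theta$. Below, $c$ and $C$ depend only on $A$. Since $\theta>C_A$, the choice of $C_A$ makes $\theta$ exceed finitely many such constants. In particular, (C.1) holds.

*Step 1: energy decay.* On $[s_j,s_{j+2}]\supset\mathcal I_{j+1}$, the function $\phi=-m$ satisfies $\dot\phi+\alpha\phi\ge2E_{j+3}-k$. Estimates (B.5), (B.1) and (C.2) give
$$2^jE_{j+3}\le C\sqrt{E_j}+\frac C\theta\,2^jE_j.$$
For $x_j=4^jE_j$, this reads $x_{j+3}\le C\sqrt{x_j}+Cx_j/\theta$. If $\theta\ge4C$, it follows that $x_{j+3}\le x_j/2+C^2$, so $\limsup x_j\le2C^2$. Lemma C.1 now gives
$$E+u+k\le C/B(t)\qquad\text{for large }t. \tag{C.4}$$

*Step 2: a lower bound for $S$.* The function $z=b(t)/\sqrt{B(t)}$ satisfies $\dot z\le(1-\theta z)/\sqrt B$ for large $t$. Since $\sqrt{B(t)}\le t$, we get $\limsup z\le1/\theta$. By (C.4), it follows that $b\|\Gamma\|\le C/\theta\le1/4$ for large $t$.

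Let $P=S^{-1}M$, which need not be symmetric. From (2.2),
$$\dot P=V-\alpha P-\Gamma^\top P-P\Gamma,\qquad \frac d{dt}\operatorname{tr}(A^{-1}S^{-1})=-2\operatorname{tr}P. \tag{C.5}$$
The matrix $\widetilde P=P/b$ therefore solves
$$b\,\frac d{dt}\widetilde P=V-\widetilde P-b\big(\Gamma^\top\widetilde P+\widetilde P\Gamma\big).$$
For large $t$, this implies
$$\frac b2\frac d{dt}\|\widetilde P\|^2\le\|V\|\|\widetilde P\|-\tfrac12\|\widetilde P\|^2\le\|V\|^2-\tfrac14\|\widetilde P\|^2.$$
Because $b(t)\le t$, we conclude that $\limsup\|\widetilde P\|\le2\|V\|$. Integrate the second identity in (C.5) and use $B(t)\to\infty$. This gives $\operatorname{tr}(A^{-1}S_t^{-1})\le C\|V\|B(t)$ for large $t$. Hence
$$u(s_j)\ge\lambda_{\max}(V)\,\lambda_{\min}(S_{s_j})\ge c\,\frac{\lambda_{\max}(V)}{\|V\|}\,4^{-j}. \tag{C.6}$$

*Step 3: the energy of the positive eigenspaces.* By (C.4), $E_+(t)\to0$. By (C.2) and (C.4), $\int_{\mathcal I_i}k^{3/2}\le C4^{-i}/\theta$ for large $i$. Integrating (B.2) from $s_j$ to infinity gives
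$$u(s_j)\le k(s_j)-2E_+(s_j)\le k(s_j)+2C_0\int_{s_j}^\infty k^{3/2}\le\frac C\theta\,4^{-j}.$$
Together with (C.6), this gives $\theta\le C\|V\|/\lambda_{\max}(V)$. That is a contradiction once $C_A$ is large enough.

The equivalence for effective damping now follows from Proposition 2.2. ∎

### C.2 Overdamping, Weak Damping, and Nesterov Damping

**Proof of Proposition 3.4.** Write $D_t=D(0,t)$.

1\. While $\|G^{\pm1}\|_{\rm op}\le2$, formula (2.4) gives $\|\Gamma_t\|\le C\|S_0\|b(t)$, with $C=C(A,V)$. If $C\|S_0\|B(\infty)<\log2$, Gronwall's inequality strictly improves the bound on $G^{\pm1}$. The bound therefore persists, $S$ is bounded, and the solution is global.

2\. Let $D_t\ge c_0/(1+t)$, and set $K=M+LD_tA^{-1}$. Then
$$K_0=0,\qquad \Gamma=K^\top A-LD_tI,\qquad \dot K=[\Gamma,M]-\alpha K+SV.$$
We have $\langle K,[\Gamma,M]\rangle_A=0$, by (A.2) and because commutators are traceless. Hence
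$$\|K_t\|_A\le D_t\int_0^tD_s^{-1}\|S_sV\|_A\,ds.$$
While $\|K^\top A\|\le LD_t/2$, we have $\frac d{dt}\operatorname{tr}S\le-LD_t\operatorname{tr}S$, so $\operatorname{tr}S_t\le\tau(1+t)^{-c_0L}$. For $c_0L\ge3$, this gives $\|K^\top A\|\le CD_t$ with $C$ independent of $L$. If also $L>2C$, the bound persists and the solution is global.

3\. Choose a unit vector $w$ that is not an eigenvector of $S_0A$. Set
$$V_\varepsilon=-I+(1+\varepsilon)ww^\top,\qquad \Xi_t=D_t^{-1}S_0^{1/2}Q_tS_0^{1/2}.$$
For $\varepsilon=0$, the solution is global and $Q_1\preceq0$. Suppose that $z^\top Q_1z=0$ with $z\ne0$. Then $V_0G_tz=0$ on $[0,1]$, so $z\in\mathbb Rw$. Since $\ddot G_0=V_0S_0A$, differentiating twice gives $V_0^2S_0Aw=0$. Thus $S_0Aw\in\mathbb Rw$, contrary to the choice of $w$. Hence $Q_1\prec0$.

By continuous dependence, there are $\eta,C>0$ such that $\Xi_1\preceq-2\eta I$ and $\operatorname{tr}S_1\le C$ for all small $\varepsilon>0$. Let $t\ge1$. While $\Xi_t\preceq-\eta I$, formula (2.4) gives $M_tS_t\preceq-\eta D_tS_t$, and so
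$$\frac d{dt}\operatorname{tr}S=2\operatorname{tr}(AMS)\le-2\eta\lambda_{\min}(A)(1+t)^{-r}\operatorname{tr}S.$$
It follows that $\operatorname{tr}S_t\le C\exp(-ct^{1-r})$, uniformly in $\varepsilon$. On the other hand, $V_\varepsilon\preceq\varepsilon I$ gives $\dot\Xi_t\preceq\varepsilon(1+t)^r(\operatorname{tr}S_t)I$. Therefore $\Xi_t\preceq(-2\eta+C\varepsilon)I$. For small $\varepsilon$ the bound on $\Xi$ persists, so the solution is global and $S_t\to0$.

4\. Let $d=2$. For $0<\gamma<4/5$, put
$$\Lambda=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad \Omega=\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix},\qquad \Sigma=\tfrac12(\Lambda\Omega+\Omega\Lambda)=\begin{pmatrix}1&5\gamma/2\\5\gamma/2&4\end{pmatrix}\succ0,$$
$$A=\Sigma^{-1}\Omega\Sigma^{-1}\succ0,\qquad V=-(1+r)\Lambda+\Lambda^2\Omega\Sigma^{-1}+\Sigma^{-1}\Omega\Lambda^2.$$
Take $S_t=(1+t)^{-2}\Sigma$, $P_t=-(1+t)\Lambda$ and $M=SP$. Then $\Gamma_t=-(1+t)^{-1}\Lambda\Omega\Sigma^{-1}$. The definition of $\Sigma$ gives the equation for $S$. The definition of $V$ gives the first equation of (C.5), which is equivalent to the equation for $M$. Finally,
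$$V_{11}=-(1+r)+\frac{32-20\gamma^2}{16-25\gamma^2}$$
is positive for $\gamma$ close to $4/5$. For $d>2$, add a diagonal block with $A=I$, $V=-I$, $S_0=I$ and $M_0=0$. ∎

**Proof of Corollary 3.5.** In item 1, $B(\infty)=\infty$ implies that the damping is effective, so Theorem 3.2 gives sufficiency. Propositions 2.2 and 3.4(1) give necessity.

For item 2, first let $p<1$. Then $\dot\alpha/\alpha^2\to0$, and l'Hôpital's rule gives $b(t)\sim1/\alpha_t$. If $p<-1$, then $B(\infty)<\infty$ and Proposition 3.4(1) applies. If $-1\le p<1$, then $B(t)\to\infty$ and $\alpha_t^2B(t)\ge ct^{1-p}$ for large $t$, so the damping is effective. For $p=1$ use Proposition 3.4(4), and for $p>1$ use Proposition 3.4(2). ∎

**Proof of Theorem 3.6.** For $r\le1$, apply Proposition 3.4(2). Let $r>1$. Then $B(t)\sim t^2/(2(r+1))$, so
$$\Theta^2=\frac{r^2}{2(r+1)}>\frac r4>\frac14.$$
Case 3 follows from Theorem 3.2. In the other cases, suppose that a global solution exists. Constants may now depend on it.

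*Step 1: bounds in logarithmic time.* Let a prime denote differentiation in $\sigma=\log(1+t)$. Put $\hat M=(1+t)M$ and $\hat m=(1+t)m$. Define $\hat S,\hat E,\hat k,\hat u$ by multiplying $S,E,k,u$ by $(1+t)^2$. Then $\hat E\ge0$ by Proposition 3.1, and
$$\hat E'=2\hat E-r\hat k,\qquad \hat m'=-(r-1)\hat m+\hat k-2\hat E. \tag{C.7}$$
The function $\mathcal L=\hat E+\frac{r+1}2\hat m$ satisfies $\mathcal L'=-(r-1)(\mathcal L+\hat k/2)$, so it is bounded above. Consequently,
$$\hat m'=2\hat m+\hat k-2\mathcal L\ge\hat m^2/\tau+2\hat m-C.$$
The right-hand side is positive when $\hat m$ is very negative. So $\hat m$ is bounded below, and $\hat E$ is bounded. Lemma C.1 with $\theta=1/2$ then bounds $\hat k$ and $\hat u$. Adding the equations in (C.7) gives
$$\int_0^\sigma(\hat k+\hat m)=O(1). \tag{C.8}$$

*Step 2: case 1.* Here $\hat m'+(r-1)\hat m=\operatorname{tr}(V\hat S)\ge0$, so $\int_0^\sigma\hat m\ge-C$. By (C.8), $\int_0^\infty\hat k\,d\sigma<\infty$. Cauchy–Schwarz gives $\int_0^t\|\Gamma_s\|\,ds\le C\sqrt\sigma$. By (2.3) and (2.4), $\hat u\ge c\exp(2\sigma-C\sqrt\sigma)$. This contradicts Step 1.

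*Step 3: case 2.* System (2.2) is invariant under $(A,S,M)\mapsto(A/a,aS,aM)$ for $a>0$. We may therefore assume that $\lambda_{\min}(A)=1$. Let $\epsilon=\|A-I\|<1$, so that $I\preceq A\preceq2I$.

Since $V$ is invertible and $\operatorname{tr}(|V|\hat S)=2\hat u+2\hat E-\hat k$, the matrix $\hat S$ is bounded. For $K=\hat M+A^{-1}$, we have $(\log\det\hat S)'=2\operatorname{tr}(AK)$. Hence $\int_0^\sigma\operatorname{tr}(AK)\le C$. Moreover,
$$\|K\|^2\le\|K\|_A^2=(\hat k+\hat m)+\operatorname{tr}(AK)+\operatorname{tr}\big((I-A)K\big).$$
The last term is at most $(\epsilon^2+\|K\|^2)/2$. With (C.8), this gives
$$\int_0^\sigma\|K\|^2\le\epsilon^2\sigma+C. \tag{C.9}$$

The equation for $M$ becomes
$$K'=-(r-1)(K-A^{-1})+[K^\top A,K-A^{-1}]+\hat SV.$$
Let $w$ be a unit eigenvector of $V$ with positive eigenvalue. Then $w^\top\hat SVw\ge0$ and $w^\top A^{-1}w\ge1/2$. The commutator has operator norm at most $4\|K\|(1+\|K\|)$. Thus
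$$(w^\top Kw)'\ge\tfrac{r-1}2-(r+3)\|K\|-4\|K\|^2.$$
Average over $[0,\sigma]$ and let $\sigma\to\infty$. Since $K$ is bounded, (C.9) gives
$$\tfrac{r-1}2\le(r+3)\epsilon+4\epsilon^2\le(r+7)\epsilon.$$
This contradicts the hypothesis on $A$. ∎

## Appendix D. Proofs for Section 4

In this appendix, $\delta=\delta(t)=T_{\max}-t$, and constants may depend on the solution. Note that $\alpha$ is bounded on $[0,T_{\max}]$ and that $E\le E(0)$.

**Proof of Theorem 4.1.** *Step 1: an integral bound.* Let $J(t)=\int_0^t(k+u)$ and $\nu=\mu+(C_0+2)m$. By (B.3), $\dot\nu+\alpha\nu\ge u+2k-C$. Also $|\alpha\nu|\le C\sqrt k\le k+C$. Hence $\dot\nu\ge u+k-C$, and $J\le C+C\sqrt k$.

If $J$ were bounded, $\Gamma$ would be integrable and $S$ bounded, contrary to Proposition 2.2. So $J\to\infty$, and near $T_{\max}$,
$$\dot J\ge k\ge cJ^2. \tag{D.1}$$
Integrating $\frac d{dt}J^{-1}\le-c$ up to $T_{\max}$ gives $J\le C/\delta$.

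*Step 2: pointwise bounds for $u$ and $k$.* Let $t\ge T_{\max}/2$. By Step 1, $u\le C\delta^{-2}$ at some $t'\in[t-\delta,t]$ and at some $t''\in[t,t+\delta/2]$. Let $H=\max_{[t',t'']}u$.

If Lemma B.3 does not apply, then $H\le C\delta^{-2}$. If it applies, then $u\ge H/2$ on an interval of length at least $cH^{-1/2}$. This gives $c\sqrt H\le J(t+\delta/2)\le C/\delta$. In both cases, (B.1) yields
$$u+k\le C\delta^{-2}. \tag{D.2}$$

By the mean value theorem, $|\dot u(t^*)|\le C\delta^{-3}$ for some $t^*\in[t,t+\delta/2]$. Multiply (B.4) by $1/D(0,\cdot)$, which is bounded above and below, and integrate over $[0,t^*]$. We obtain
$$\int_0^t\|S_sV_+\|^2\,ds\le C\delta^{-3}. \tag{D.3}$$

*Step 3: the upper bound for $S$.* The preceding estimates do not yet control $S$ on $\ker V$. Insert (2.4) into $\frac d{dt}\operatorname{tr}S=2\operatorname{tr}(AMS)$, and use $V\preceq V_+$ and $\|G_t\|^2\le C\operatorname{tr}S_t$. This gives
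$$\frac d{dt}\operatorname{tr}S_t\le C\operatorname{tr}S_t+C\int_0^t\|W(t,s)\|^2\,ds,\qquad W(t,s)=G_tS_0G_s^\top V_+^{1/2}.$$

We estimate $W$ in two ways. Factoring $S_0=S_0^{1/2}S_0^{1/2}$ gives $\|W(t,s)\|^2\le u(s)\operatorname{tr}S_t$. Writing $W(t,s)=G_tG_s^{-1}S_sV_+^{1/2}$ and using $\|\Gamma\|\le C/\delta$ gives
$$\|W(t,s)\|\le C\big(\delta(s)/\delta(t)\big)^C\,\|S_sV_+\|.$$
Fix $L>1$, and let $t$ be near $T_{\max}$. For $s\le T_{\max}-L\delta$, use the first estimate and Step 1. For later $s$, use the second estimate and (D.3). The result is
$$\frac d{dt}\operatorname{tr}S_t\le\Big(C+\frac C{L\delta}\Big)\operatorname{tr}S_t+C_L\delta^{-3},$$
where $C$ does not depend on $L$. For large $L$ and small $\delta$, the bracket is at most $1/\delta$. Then $\frac d{dt}(\delta\operatorname{tr}S_t)\le C_L\delta^{-2}$, and so $\operatorname{tr}S_t\le C\delta^{-2}$.

*Step 4: lower bounds.* We have $k\le C(1+\operatorname{tr}S)$ and $\frac d{dt}\operatorname{tr}S\le C\sqrt k\operatorname{tr}S$. Thus $\frac d{dt}(1+\operatorname{tr}S)^{-1/2}\ge-C$. Since $\operatorname{tr}S$ is unbounded, integration gives $\operatorname{tr}S_t\ge c\delta^{-2}$ near $T_{\max}$.

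The two-sided bound provides a fixed $L>1$ such that $\log\operatorname{tr}S$ increases by at least one between $T_{\max}-L\delta$ and $t$. Therefore
$$1\le C\int_{T_{\max}-L\delta}^t\sqrt k\le C\sqrt{L\delta J(t)}.$$
By (D.1), $k\ge c\delta^{-2}$. Finally, $k-2E(0)\le\operatorname{tr}(VS)\le u$ gives the bounds for $\operatorname{tr}(VS)$. ∎

**Proof of Theorem 4.2.** *Step 1: the discrete moments close.* Write $Z=(S,M)$, and let $F(t,Z)$ be the right-hand side of (2.2). Set
$$Z_\ell=(S^h_\ell,M^h_\ell)=\tfrac1N\big(X_\ell^\top X_\ell,\;X_\ell^\top Y_\ell\big).$$
One layer of (4.1) maps
$$S\mapsto(I+h\Gamma)S(I+h\Gamma)^\top,\qquad M\mapsto(I+h\Gamma)\big(M+h(SV-\alpha M-M\Gamma)\big).$$
Thus $Z_{\ell+1}=Z_\ell+hF(\ell h,Z_\ell)+h^2F_2(\ell h,Z_\ell)$, where
$$F_2=\big(\Gamma S\Gamma^\top,\ \Gamma(SV-\alpha M-M\Gamma)\big).$$

*Step 2: a weighted error estimate.* Let $\|Z\|_t=\delta^2\|S\|+\delta\|M\|$. These norms decrease in $t$, and Theorem 4.1 gives $\|Z(t)\|_t\le C_1$. On the ball $\|Z\|_t\le C_1+1$, the explicit polynomials satisfy
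$$\|F\|_t\le C/\delta,\qquad \|F_2\|_t+\|\partial_tF\|_t\le C/\delta^2,$$
and $F(t,\cdot)$ is Lipschitz for $\|\cdot\|_t$ with constant $C/\delta$. In particular, $\|\ddot Z(t)\|_t\le C/\delta^2$.

Put $\delta_\ell=\delta(\ell h)$ and $e_\ell=\|Z_\ell-Z(\ell h)\|_{\ell h}$. Taylor's formula gives a constant $\kappa\ge2$ such that
$$e_{\ell+1}\le\Big(1+\frac{\kappa h}{\delta_\ell}\Big)e_\ell+\frac{\kappa h^2}{\delta_\ell^2}\qquad\text{if }e_\ell\le1\text{ and }h\le\delta_\ell/2.$$
Let $q=\kappa+1$ and $\varepsilon_\ell=\kappa T_{\max}^{q-1}h\delta_\ell^{-q}$. We claim that
$$e_\ell\le\varepsilon_\ell\qquad\text{whenever }\delta_\ell>0\text{ and }\varepsilon_\ell\le1. \tag{D.4}$$
We have $e_0=0$, and $\varepsilon_\ell$ increases with $\ell$. Since $\varepsilon_\ell\ge\kappa h/\delta_\ell$, the condition $\varepsilon_\ell\le1$ implies $h\le\delta_\ell/2$. The induction step is then
$$e_{\ell+1}\le(1+qh/\delta_\ell)\varepsilon_\ell\le(1-h/\delta_\ell)^{-q}\varepsilon_\ell=\varepsilon_{\ell+1}.$$

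*Step 3: growing thresholds.* By Theorem 4.1 and positivity, $c_2\delta^{-2}\le\operatorname{tr}S_t\le C_2\delta^{-2}$ on all of $[0,T_{\max})$. Set $\vartheta=1/q$ and $c_3=\sqrt{c_2/8}$, and let $\operatorname{tr}S_0\le R\le h^{-\vartheta}$.

If $\delta_\ell\ge c_3R^{-1/2}$, then $\varepsilon_\ell\le C\sqrt h$. For small $h$, (D.4) therefore gives
$$\tfrac12c_2\delta_\ell^{-2}\le\operatorname{tr}S^h_\ell\le2C_2\delta_\ell^{-2}$$
at all such layers. No layer with $\delta_\ell>\sqrt{2C_2/R}$ reaches $R$.

Since $R\ge c_2T_{\max}^{-2}$, we have $2c_3R^{-1/2}\le T_{\max}$. Also $h\le c_3R^{-1/2}$ for small $h$. So some layer has $\delta_\ell\in[c_3R^{-1/2},2c_3R^{-1/2}]$, and at that layer $\operatorname{tr}S^h_\ell\ge R$. This proves item 1.

*Step 4: the remaining items.* By Sard's theorem, almost every $R>\operatorname{tr}S_0$ is a regular value of $t\mapsto\operatorname{tr}S_t$. For such $R$, the derivative is bounded below by a positive constant on a neighborhood of $t_R$. Before that neighborhood, $\operatorname{tr}S_t$ stays a fixed distance below $R$.

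By (D.4), the discretization error is $O_R(h)$ up to a time slightly beyond $t_R$. Hence there is $C_R$ such that, for small $h$, no layer with $\ell h\le t_R-C_Rh$ reaches $R$, while the first layer with $\ell h\ge t_R+C_Rh$ does. This proves item 2.

The largest squared token norm in layer $\ell$ lies between $\operatorname{tr}S^h_\ell$ and $N\operatorname{tr}S^h_\ell$. For $T<T_{\max}$, it is bounded by (D.4). For $T\ge T_{\max}$, item 1 with $R=h^{-\vartheta}$ gives a layer $\ell<L$ at which it is at least $(L/T)^\vartheta$. This proves item 3. ∎
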